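\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bN{\mathbb{N}}
\def\DD{\mathbb{D}}
\def\TT{\mathbb{T}}
\def\cN{\mathcal{N}}
\def\cM{\mathcal{M}}
\def\cH{\mathcal{H}}
\def\bW{\mathbf{W}}
\def\bb{\mathbf{b}}
\def\bx{\mathbf{x}}
\def\be{\mathbf{e}}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}

\title{\bf Every Continuous Function Is the Uniform Limit of a Deep Neural Network with Convergent Weights and Growing Widths}
\author{Claude}
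\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limit functions of deep neural networks whose weight matrices and bias vectors converge as the number of layers tends to infinity. Let $\omega$ be the Lipschitz constant of the activation function times the limiting norm of the weight matrices. Xu and Zhang proved uniform convergence for $\omega<1$, but the limit is then constant. We prove that for every $\omega>1$, and for all widths that exceed a fixed bound and tend to infinity, however slowly, every continuous function on a compact set is the output of a uniformly convergent network. The limiting weights and biases do not depend on the function. The result holds for a class of meromorphic activation functions that contains the sigmoid, the hyperbolic tangent, the Gaussian, GELU and SiLU. For the sigmoid and the hyperbolic tangent, a non-constant limit on a connected set requires both $\omega>1$ and widths tending to infinity. The proof constructs an infinite layer with absolutely summable weights that has an exact attracting circle of fixed points.
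\end{abstract}

\section{Introduction}

Universal approximation theorems provide a new network for each accuracy \cite{KL,Pinkus}, and its weights may blow up as the accuracy improves. A Fourier or wavelet expansion behaves differently: it is a single infinite object, and one improves the accuracy by appending terms. Xu and Zhang \cite{XZ1} proposed to view a deep neural network in the second way. One fixes an infinite sequence of layers and asks when the networks formed by the first $n$ of them converge to a meaningful function.

For the rectified linear unit (ReLU), convergence holds when the weight matrices are summable perturbations of the identity and the biases are summable \cite{XZ1}. This was extended to convolutional networks in \cite{XZ2} and to the leaky ReLU in \cite{HXZ}. The latter paper also treats the sigmoid by a contraction argument. In \cite{XZ3}, which is our starting point, Xu and Zhang allow variable widths and any activation function with a Lipschitz constant $L$. They show that the networks converge uniformly if the weight matrices $\bW_n$ and the bias vectors converge after zero-padding and
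$$
\omega:=\lim_{n\to\infty}L\|\bW_n\|<1.
$$
Under this condition the Lipschitz constants of the networks tend to zero, so the limit does not depend on the input. The non-constant limits available from \cite{HXZ,XZ1,XZ2} rest on an affine piece of the activation function, which lets a neuron pass on a value unchanged. Piecewise linear activation functions also underlie the recent approximation theorems for a fixed recurrent network \cite{AHB} and for networks with layers of norm one \cite{Goujon,MFS}. For the sigmoid or the hyperbolic tangent, we know of no earlier example of a non-constant uniform limit on an interval with convergent parameters.

This paper determines what happens beyond the condition $\omega<1$. We consider a class of smooth activation functions which includes these two. If $\omega\le1$, every limit is constant. If $\omega>1$ and the widths exceed a fixed bound and tend to infinity, then every continuous function is the output of a uniform limit (Theorem \ref{main}). The widths can be prescribed and may grow arbitrarily slowly. For the sigmoid and the hyperbolic tangent they must tend to infinity, so that we obtain a necessary and sufficient condition (Corollary \ref{iff}). For these two functions, the unbounded widths of \cite[Section 6]{XZ3} are exactly what makes meaningful limits possible.

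The difficulty is that all values of the limit function are fixed points of the limiting layer, which must therefore have a continuum of them. Circles of fixed points are familiar from rotation invariant models with a continuum of neurons \cite{BLS}, and finite smooth approximations of such models drift along the circle \cite{Sagodi}. Refining the discretization does not help, because the resulting matrices have entries tending to zero and norms bounded away from zero. Convergence forces the weights of each neuron to settle, and all but finitely many neurons to have small incoming weights. We show that these nearly inactive neurons can still cancel the drift exactly. A signal of high frequency can be exponentially small on the real circle and yet reach, in the complex plane, a region where the activation function is large. A neuron fed with such a signal produces a higher harmonic with a large gain. The resulting expansions are in the spirit of the series of Wolff \cite{Wolff} and of Brown, Shields and Zeller \cite{BSZ}. From dynamical systems we borrow the Poincar\'e function of a repelling fixed point \cite{Milnor} and the cone estimates of normal hyperbolicity \cite{HPS}.

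The paper has seven sections. Section 2 fixes the setting, and section 3 identifies two situations in which the limit is constant. In section 4 we derive the exact expansions. In section 5 we use them to build a layer with an attracting circle of fixed points, and in section 6 we study its finite sections. The main theorem is proved in section 7.

\section{Deep Neural Networks with Convergent Parameters}

In this section, we recall the setting of \cite{XZ3} and specify the activation functions.

Let $m_0:=s$, and for $n\in\bN$ let $\bW_n\in\bR^{m_n\times m_{n-1}}$ and $\bb_n\in\bR^{m_n}$. With $\sigma$ applied componentwise, the deep neural networks are
\begin{equation}\label{DNN}
\cN_0(\bx):=\bx,\qquad \cN_n(\bx):=\sigma(\bW_n\cN_{n-1}(\bx)+\bb_n),\qquad \bx\in\bR^s .
\end{equation}
We pad $\bW_n$ and $\bb_n$ with zeros and keep the same symbols. Then $\cN_n(\bx)$ becomes a sequence whose entries after the $m_n$-th equal $\sigma(0)$. As in \cite{XZ3}, we work in $\ell_p:=\ell_p(\bN)$, where $1\le p\le\infty$ if $\sigma(0)=0$ and $p=\infty$ otherwise. We call such $p$ {\it admissible}, and we write $\|\cdot\|_p$ for both the norm and the operator norm.

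The {\it parameters converge in $\ell_p$} if $\|\bW_n-\bW^*\|_p\to0$ and $\|\bb_n-\bb^*\|_p\to0$ for some $\bW^*$ and $\bb^*$. With $L$ the least Lipschitz constant of $\sigma$, we then have $\omega=L\|\bW^*\|_p$. If in addition $\cN_n(\bx)\to\cN(\bx)$ in $\ell_p$, then \eqref{DNN} gives
\begin{equation}\label{fixed}
\cN(\bx)=\sigma(\bW^*\cN(\bx)+\bb^*).
\end{equation}
We denote by $|A|_\Sigma$ the sum of the absolute values of the entries of a matrix or vector $A$. It dominates $\|A\|_p$ for every $p$.

\begin{definition}
The class $\cM$ consists of the Lipschitz continuous, non-affine functions $\sigma:\bR\to\bR$ that extend to a meromorphic function on $\bC$ which either has a pole or is entire of finite order.
\end{definition}

The sigmoid $1/(1+e^{-u})$, the hyperbolic tangent, the sigmoid linear unit (SiLU) and Mish belong to $\cM$ and have poles. The Gaussian, the error function, the Gaussian error linear unit (GELU) and the sine are entire members. No member of $\cM$ is a polynomial.

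Subtracting $\sigma(0)$ from $\sigma$ and adding $\sigma(0)\bW_n\mathbf 1$ to $\bb_n$ for $n\ge2$ shifts every entry of $\cN_n$ by the same constant. This operation and its inverse preserve convergence of the parameters in $|\cdot|_\Sigma$. In the constructions of sections 5 to 7 we therefore assume that $\sigma\in\cM$ and $\sigma(0)=0$.

\section{Deep Neural Networks with Constant Limits}

This section records two simple obstructions, which show that the hypotheses of our main theorem are needed. In both propositions we assume that, for an admissible $p$, the parameters converge in $\ell_p$ and $\cN_n(\bx)\to\cN(\bx)$ in $\ell_p$ for all $\bx$ in a set $\DD\subset\bR^s$.

\begin{proposition}\label{sub}
If $\sigma\in\cM$ and $\omega\le1$, then $\cN$ is constant.
\end{proposition}
\begin{proof}
Since $\sigma$ is analytic and not affine, $|\sigma(u)-\sigma(u')|<L|u-u'|$ for $u\ne u'$. If $y\ne y'$ are two values of $\cN$, then \eqref{fixed} yields the contradiction
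$$
\|y-y'\|_p<L\|\bW^*(y-y')\|_p\le\|y-y'\|_p .
$$
The first inequality is strict also for $p=\infty$. Indeed, $\bW^*$ is a norm limit of finite matrices, so the entries of $\bW^*(y-y')$ and of $y-y'$ tend to zero, and the supremum is attained.
\end{proof}

The second obstruction is a direct consequence of the following theorem of Ax \cite{Ax}. If $r\ge1$ and $z_1,\dots,z_r$ are analytic germs of one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\bC(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\bC$.

\begin{proposition}\label{bounded}
If $\sigma$ is the sigmoid or the hyperbolic tangent and $m:=\liminf m_n<\infty$, then $\cN$ takes finitely many values.
\end{proposition}
\begin{proof}
The rows of $\bW^*$ and $\bb^*$ after the $m$-th vanish. By \eqref{fixed}, the corresponding entries of $\cN(\bx)$ equal $\sigma(0)$, and the first $m$ entries solve a system $y=\sigma(Ay+c)$ in $\bR^m$ which does not depend on $\bx$. Its solution set is compact and real analytic. If it is infinite, it contains a non-constant analytic arc $y$, by the curve selection lemma. Then $z:=Ay+c$ is non-constant. Let $z_1,\dots,z_r$ be a maximal family of its components that is independent over $\mathbb Q$ modulo constants. Every $e^{z_i}$ is algebraic over $\bC(e^{z_1},\dots,e^{z_r})$, and hence so is every $y_i$ and every $z_i$. This contradicts the theorem of Ax.
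\end{proof}

\section{Exact Expansions in Neurons with Small Inputs}

In this section, we construct neurons whose inputs are small periodic functions and whose outputs generate all high frequencies with very small coefficients.

We write a $2\pi$-periodic function as
$$
g=\sum_{k\in\mathbb Z}[g]_kE_k,\qquad E_k(\theta):=e^{ik\theta-|k|}.
$$
If $g$ is holomorphic and bounded by $M$ for $|\Im\theta|\le1+\tau$, then
\begin{equation}\label{decay}
|[g]_k|\le Me^{-\tau|k|}.
\end{equation}
With $\TT_Q:=\{2\pi j/Q:0\le j<Q\}$, we have the sampling identity
\begin{equation}\label{alias}
\frac1Q\sum_{\alpha\in\TT_Q}e^{in\alpha}g(\theta-\alpha)=\sum_{k\equiv n\ ({\rm mod}\ Q)}[g]_kE_k(\theta).
\end{equation}
Throughout this section $F$ is meromorphic in an open disc $\Omega$ centered at $0$, possibly $\Omega=\bC$. We assume that $F(0)=0$ and that $F$ has real Taylor coefficients.

\begin{definition}\label{amp}
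An integer $n$ is amplifying for $F$ if there is a function $\psi$, holomorphic near $\Delta_n:=\{|\zeta|\le1+n^{-1/8}\}$ and with real Taylor coefficients, such that

(i) $\psi(0)=0$ and $|\psi|\le n$ on $\Delta_n$;

(ii) $F$ is holomorphic and bounded by $\exp(n^{1/16})$ within distance $e^{-\sqrt n}$ of $\psi(\Delta_n)$;

(iii) $\max_{|\zeta|=1}|F(\psi(\zeta))|\ge n^{13}$.
\end{definition}

\begin{lemma}\label{many}
If $F$ has a pole, or is a transcendental entire function of finite order, then all large $n$ are amplifying. If $F$ is any transcendental entire function, then there are arbitrarily large $N$ such that all integers in $[N,N^2]$ are amplifying.
\end{lemma}
\begin{proof}
Suppose first that $F$ has a pole, and let $P$ be one of least modulus. Let $\pi_0$ be the odd polynomial with $\pi_0(1)=1$ whose derivative is a multiple of $(1-y^2)^{111}$. The polynomial
$$
g(\zeta):=(\Re P)\,\pi_0(-i\zeta)^2+i(\Im P)\,\pi_0(-i\zeta)
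$$
has real coefficients, $g(0)=0$, and $|g(iy)|<|P|$ for $-1<y<1$. Moreover, $g-P$ vanishes at $i$ to order at least $112$. Hence $F\circ g$ is meromorphic near a thin closed elliptic region with major axis $[-i,i]$, and its only poles in that region are $\pm i$. Let $\chi$ map the unit disc conformally onto the interior, with $\chi(0)=0$ and $\chi'(0)>0$. It has real coefficients and extends conformally across the boundary. Put $\psi_0:=g\circ\chi$.

The function $F\circ\psi_0$ has a pole of order at least $112$ on the unit circle. On the closed disc, $\psi_0$ meets the poles of $F$ at two boundary points only, so the distance from $\psi_0(\zeta)$ to the poles is at least $c(1-|\zeta|)^C$ for some $c,C>0$. Take $\psi(\zeta):=\psi_0((1-2n^{-1/8})\zeta)$. Then $\psi$ is bounded independently of $n$, the function $F$ is bounded by a power of $n$ on the set in (ii), and the maximum in (iii) is at least a constant times $n^{14}$.

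Now let $F$ be transcendental and entire, with maximum modulus $M(r)$. Define $r_n$ by $M(r_n)=n^{13}$, so that $r_n\to\infty$ and $r_n=n^{o(1)}$. The choice $\psi(\zeta):=r_n\zeta$ shows that a large $n$ is amplifying if
\begin{equation}\label{borel}
M\bigl(r_n(1+2n^{-1/8})\bigr)\le\exp(n^{1/16}).
\end{equation}
When $F$ has finite order, this holds for all large $n$. In general we argue as in Borel's growth lemma. If the last assertion fails, there are large integers $n_j$ violating \eqref{borel} with $2n_j\le n_{j+1}\le4n_j^2$. Since $n_{j+1}^{13}\le\exp(n_j^{1/16})$, we get $r_{n_{j+1}}\le r_{n_j}(1+2n_j^{-1/8})$. Then $r_{n_j}$ is bounded, which is absurd.
\end{proof}

The next lemma converts an amplifying integer into an input signal.

\begin{lemma}\label{profile}
For every sufficiently large amplifying $n$ there is a $2\pi$-periodic function $z_n$, real on $\bR$ and holomorphic near $\Sigma_n:=\{|\Im\theta|\le1+n^{-5/4}\}$, such that

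(i) $[z_n]_k=0$ for $|k|<n^{3/4}/2$, and $\sum_k|[z_n]_k|\le n^2$;

(ii) $z_n(\Sigma_n)$ is a compact subset of $\Omega$ on which $|F|\le\exp(n^{1/16})$;

(iii) $|[F\circ z_n]_n|\ge2n^{12}$.
\end{lemma}
\begin{proof}
Write $F(\psi(\zeta))=\sum_{k\ge1}F_k\zeta^k$. By the Cauchy estimates, $\sum_{k>n^{1/4}}|F_k|=o(1)$ and $|F_1|\le|F'(0)|n$. Hence there is $j$ with
$$
2\le j\le n^{1/4},\qquad |F_j|\ge\tfrac12n^{51/4}.
$$
Write $n=jl+r$ with $0\le r<j$. Then $l\ge n^{3/4}/2$ and $l>j^2$. We set
$$
w(\zeta):=\Bigl(1-\frac1j\Bigr)\zeta^l+\frac1j\zeta^{l+r},\qquad
z_n(\theta):=\psi\bigl(w(e^{i\theta-1})\bigr)+\psi\bigl(w(e^{-i\theta-1})\bigr).
$$
The absolute values of the coefficients of $w$ sum to $1$, and those of $\psi$ sum to at most $n^{9/8}$. As $\psi\circ w$ vanishes to order at least $l$ at the origin, (i) follows.

On $\Sigma_n$ both values of $w$ have modulus at most $\exp(n^{-1/4})$, so they lie in $\Delta_n$. One of them has modulus at most $e^{-l}$. By the Schwarz lemma, the corresponding term of $z_n$ is at most $ne^{-l}\le e^{-\sqrt n}$ in modulus. This gives (ii).

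On the line $\Im\theta=-1$ the point $\zeta:=e^{i\theta-1}$ runs over the unit circle, and $[F\circ z_n]_n$ is the coefficient of $\zeta^n$. On this line, Definition \ref{amp}(ii) and the Schwarz lemma give
$$
|F(z_n(\theta))-F(\psi(w(\zeta)))|\le2\exp(n^{1/16}+\sqrt n)\,ne^{-l}=o(1).
$$
The degrees occurring in $w^k$ lie between $kl$ and $k(l+r)$. Since $l>j^2$, the degree $n$ occurs only for $k=j$. Its coefficient in $w^j$ is $1$ if $r=0$ and $(1-1/j)^{j-1}\ge1/e$ otherwise. Therefore $|[F\circ z_n]_n|\ge|F_j|/e-o(1)$, which proves (iii).
\end{proof}

Property (i) shows that these signals are very small near the real axis:
\begin{equation}\label{tiny}
|z_n(\theta)|\le n^2\exp(-n^{3/4}/4),\qquad|\Im\theta|\le1/2 .
\end{equation}
Let $\cH_N$ be the Banach space of series $g=\sum_{|k|\ge N}[g]_kE_k$ with finite norm
$$
\|g\|_{\cH}:=\sum_{|k|\ge N}|k|^{-12}|[g]_k|.
$$
Convergence in $\cH_N$ implies uniform convergence on $\bR$. We now show that finitely many translates of each output suffice to expand every element of this space.

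\begin{lemma}\label{expand}
Let $N$ exceed a suitable absolute constant. Suppose that the $2\pi$-periodic functions $y_n$, $n\ge N$, are real and uniformly bounded on $\bR$, that $y_n$ is holomorphic and bounded by $2\exp(n^{1/16})$ on $\Sigma_n$, and that $|[y_n]_n|\ge n^{12}$. Then every real $g\in\cH_N$ has an expansion with real coefficients
$$
g(\theta)=\sum_{n\ge N}\sum_{\alpha\in\TT_{n^2}}c_{n,\alpha}\,y_n(\theta-\alpha),\quad\theta\in\bR,\qquad\mbox{with}\quad\sum_{n,\alpha}|c_{n,\alpha}|\le2\|g\|_{\cH}.
$$
\end{lemma}
\begin{proof}
For $k=\pm n$ put
$$
U_k(\theta):=\frac1{n^2[y_n]_k}\sum_{\alpha\in\TT_{n^2}}e^{ik\alpha}y_n(\theta-\alpha).
$$
The absolute values of the coefficients in this combination sum to at most $n^{-12}=\|E_k\|_{\cH}$. By \eqref{alias}, the function $U_k-E_k$ contains only the frequencies $k+jn^2$ with $j\ne0$. By \eqref{decay},
$$
\|U_k-E_k\|_{\cH}\le4\exp(n^{1/16})\sum_{j\ge1}\exp\bigl(-n^{-5/4}(jn^2-n)\bigr)\le\tfrac12\|E_k\|_{\cH}
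$$
when $N$ is large. Since $\cH_N$ is a weighted $\ell_1$ space, the operator $E_k\mapsto U_k$ is within $1/2$ of the identity, and its inverse has norm at most $2$. Thus $g=\sum_kc_kU_k$ with $\sum_k|k|^{-12}|c_k|\le2\|g\|_{\cH}$. It remains to insert the definition of $U_k$ and take real parts.
\end{proof}

\section{A Layer with an Attracting Circle of Fixed Points}

We now construct the limiting layer. A finite part of it samples a rotation invariant model, and the neurons of the last section cancel the sampling error.

Finitely many neurons would need large incoming weights. To keep the norm equal to $\omega/L$, we replace each of them by a chain of slightly expanding neurons. Given $\omega>1$, choose $u_0\in\bR$ such that $\mu:=\omega|\sigma'(u_0)|/L>1$, and put
$$
\kappa:=\frac{\mu}{\sigma'(u_0)},\qquad\phi(u):=\kappa\bigl(\sigma(u_0+u)-\sigma(u_0)\bigr),\qquad S_d(u):=\phi^{\circ d}(\mu^{-d}u),
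$$
where $\phi^{\circ d}$ is the $d$-th iterate. Note that $L|\kappa|=\omega$ and $\phi'(0)=\mu$.

\begin{lemma}\label{poincare}
There is a function $S$, meromorphic in a disc $\Omega$ centered at $0$, with real Taylor coefficients, $S(0)=0$ and $S'(0)=1$, such that $S_d\to S$ uniformly on compact subsets of $\Omega$ without poles. It either has a pole or is entire and transcendental.
\end{lemma}
\begin{proof}
By the theorem of Koenigs \cite[Section 8]{Milnor}, there is a unique germ $S(u)=u+\cdots$ with $S(\mu u)=\phi(S(u))$. It is real by uniqueness. Let $R$ be its radius of convergence and $\Omega:=\{|u|<\mu R\}$. If $R<\infty$, the functional equation continues $S$ meromorphically to $\Omega$, and there must be a pole on $|u|=R$. If $S$ were a polynomial, the same equation would make $\phi$ entire of polynomial growth, so $\sigma$ would be a polynomial. Finally, on a compact subset of $\Omega$ and for large $d$ we have $S_d(u)=S(\mu^dS^{-1}(\mu^{-d}u))$, and the argument of $S$ tends to $u$ uniformly.
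\end{proof}

The rotation invariant model is provided by the next lemma, in which $\be(\theta):=(\cos\theta,\sin\theta)$.

\begin{lemma}\label{head}
For every $N\ge2$ there are $\beta\in\bR$ and $h,C_N>0$ such that, for all large $d$:

(i) $u\mapsto S_d(\beta+hu)$ is holomorphic and bounded by $C_N$ for $|u|\le8$;

(ii) $Y_d(\theta):=S_d(\beta+h\cos\theta)$ satisfies $|[Y_d]_k|\ge1/C_N$ for $0<|k|<N$;

(iii) there are $c_{1,d},c_{2,d}\in[-C_N,C_N]$ for which the map
$$
G_d(v):=\sum_{l=1}^2\frac{c_{l,d}}{2\pi}\int_0^{2\pi}S_d\bigl(\beta+lh\,\be(\alpha)\cdot v\bigr)\,\be(\alpha)\,d\alpha,\qquad v\in\bR^2,
$$
fixes every $\be(\theta)$, and its Jacobian there is the orthogonal projection $\Pi_\theta$ onto $\bR\be'(\theta)$.
\end{lemma}
\begin{proof}
Since $S$ is not a polynomial, there is a small $\beta$ at which no derivative of $S$ vanishes. For $k\ge1$,
$$
a_k(x):=\frac1{2\pi}\int_0^{2\pi}S(\beta+x\cos\alpha)\cos k\alpha\,d\alpha=\frac{S^{(k)}(\beta)}{2^kk!}x^k+O(x^{k+2}).
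$$
Also $a_1(x)=Ax+Bx^3+O(x^5)$, with $A=S'(\beta)/2$ and $B=S'''(\beta)/16$. The Wronskian of $r\mapsto a_1(hr)$ and $r\mapsto a_1(2hr)$ at $r=1$ is thus $12ABh^4+O(h^6)$. Fix $h$ so small that this Wronskian and $a_1(h),\dots,a_{N-1}(h)$ are nonzero, and that $S(\beta+hu)$ is holomorphic for $|u|\le8$. By Lemma \ref{poincare}, these properties hold with uniform bounds when $S$ is replaced by $S_d$ for large $d$. This gives (i) and (ii). With $a_1$ formed from $S_d$, we have $G_d(r\be(\theta))=g(r)\be(\theta)$, where $g(r):=\sum_lc_{l,d}a_1(lhr)$. Solving $g(1)=1$ and $g'(1)=0$ gives (iii).
\end{proof}

With these preparations we obtain the central result of the construction.

\begin{theorem}\label{ring}
For every $\omega>1$ there are a real infinite matrix $\bW$, a real sequence $\bb$ and a real analytic $2\pi$-periodic curve $\Gamma:\bR\to\ell_1$ with nowhere vanishing derivative such that, with $T(y):=\sigma(\bW y+\bb)$:

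(i) $|\bW|_\Sigma+|\bb|_\Sigma<\infty$, and $L\|\bW\|_p=\omega$ for all $1\le p\le\infty$;

(ii) $T(\Gamma(\theta))=\Gamma(\theta)$ for all $\theta$;

(iii) for all $\theta$, the number $1$ is an algebraically simple eigenvalue of $T'(\Gamma(\theta))$ on $\ell_1$, and the rest of the spectrum lies in $\{|\lambda|<q_0\}$ for some $q_0<1$.
\end{theorem}
\begin{proof}
We choose three large integers in the order $N$, $d$, $Q$. The $O$-constants may depend on $N$ and $d$, but not on $Q$. By Lemmas \ref{many} and \ref{poincare}, we can take $N$ arbitrarily large such that every $n\in[N,N^2)$ is amplifying for $S$ and every $n\ge N^2$ is amplifying for $\sigma$. Let $z_n$, $n\ge N$, be the corresponding signals of Lemma \ref{profile}, and let $\beta,h$ be as in Lemma \ref{head}.

{\it Step 1: the units.} The neurons are grouped into units, each with one input $u$ and one output $o$. A {\it plain} unit is one neuron with pre-activation $u$ and output $\sigma(u)$; its length is $1$. A {\it chain} of length $j\ge2$ has $j$ neurons. The first has pre-activation $u_0+\mu^{-j}u$. Each of the others has pre-activation $u_0+\kappa(y-\sigma(u_0))$, where $y$ is the value of its predecessor. The output is $\kappa(y-\sigma(u_0))$, where $y$ is the value of the last neuron. In the steady state with input $u$, a chain has output $S_j(u)$.

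We prescribe a steady input for each unit, as a function of $\theta$.
\begin{itemize}
\item The {\it head} has a unit $(j,l,\alpha)$ for each $j\in\{d,d+1\}$, $l\in\{1,2\}$ and $\alpha\in\TT_Q$. It is a chain of length $j$ with steady input $\beta+lh\,\be(\alpha)\cdot\be(\theta)$.
\item The {\it tail} has a unit $\iota=(n,\alpha)$ for each $n\ge N$ and $\alpha\in\TT_{n^2}$, with steady input $z_\iota(\theta):=z_n(\theta-\alpha)$. It is a chain of length $d$ if $n<N^2$, and plain otherwise.
\end{itemize}
Let $\Gamma(\theta)$ list the steady values of all neurons. By \eqref{tiny}, it is an analytic curve in $\ell_1$. For large $d$, the first neurons of the head chains show that $\Gamma'(\theta)\ne0$. For large $d$, moreover, Lemma \ref{expand} applies to the steady outputs of the tail, with $y_n:=S_d\circ z_n$ for $n<N^2$ and $y_n:=\sigma\circ z_n$ otherwise.

{\it Step 2: the connections.} We make every input an affine function of the outputs. The head unit $(j,l,\alpha)$ receives $\beta+lh\,\be(\alpha)\cdot v$, where
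\begin{equation}\label{v}
v:=\frac1{2Q}\sum_{j,l,\alpha}c_{l,j}\,o_{j,l,\alpha}\,\be(\alpha)+\sum_{\iota\in{\rm tail}}B_\iota o_\iota\in\bR^2 .
\end{equation}
In the steady state, the first sum differs from $\be(\theta)$ by a pair of real elements of $\cH_N$ of norm $O(e^{-Q})$. This follows from Lemma \ref{head}, \eqref{alias}, and \eqref{decay} with $\tau=1$. By Lemma \ref{expand}, we can choose $B_\iota\in\bR^2$ so that $v=\be(\theta)$ in the steady state for every $\theta$, and $|B|_\Sigma=O(e^{-Q})$.

The tail unit $\iota$ receives
\begin{equation}\label{u}
u_\iota:=\sum_{0<|k|<N}[z_\iota]_kV_k+\sum_{\iota'\in{\rm tail}}A_{\iota\iota'}o_{\iota'},\qquad
V_k:=\frac1{Q[Y_d]_k}\sum_{\alpha\in\TT_Q}e^{ik\alpha}o_{d,1,\alpha}.
\end{equation}
The first sum is a real combination of outputs. In the steady state, $V_k-E_k$ lies in $\cH_N$ and has norm $O(e^{-Q})$. Hence $g_\iota:=z_\iota-\sum_{0<|k|<N}[z_\iota]_kV_k$ lies in $\cH_N$. We let the $\iota$-th row of $A$ be the coefficients of $g_\iota$ from Lemma \ref{expand}. Now every unit receives its prescribed steady input. These connections define $\bW$ and $\bb$, and (ii) holds.

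{\it Step 3: the norms.} If $n\ge N^2$, all frequencies of $z_\iota$ have modulus at least $\sqrt n\ge N$. The first sum in \eqref{u} is then absent, and $\|g_\iota\|_{\cH}\le n^2n^{-6}$. Each of the fewer than $N^6$ other tail units has $\|g_\iota\|_{\cH}\le N^4N^{-12}+O(e^{-Q})$. For large $Q$ we conclude that
\begin{equation}\label{A}
|A|_\Sigma\le2\sum_{n\ge N^2}n^2n^{-4}+2N^{-2}+O(e^{-Q})\le8N^{-2}.
\end{equation}
There are only finitely many chains, so $|\bW|_\Sigma$ and $|\bb|_\Sigma$ are finite.

The links inside chains and the connections between units occupy disjoint sets of rows and disjoint sets of columns. Thus $\|\bW\|_p=\max\{|\kappa|,\|\bW'\|_p\}$, where $\bW'$ contains the connections between units. Its entries are the coefficients of Step 2, multiplied by $\mu^{-j}$ if the receiver is a chain of length $j$, and by $\kappa$ if the sender is a chain. With $C'_N$ independent of $d$ and $Q$, its four blocks satisfy the following bounds.
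\begin{itemize}
\item From tail to tail, the norm is at most $8N^{-2}\max\{1,|\kappa|\}$.
\item From head to tail, only chains receive, and the norm is at most $C'_N\mu^{-d}$.
\item From head to head, we have a $4Q\times4Q$ matrix with entries at most $C'_N\mu^{-d}/Q$ in modulus, so the norm is at most $4C'_N\mu^{-d}$.
\item From tail to head, the norm is $O(Qe^{-Q})$.
\end{itemize}
Taking $N$, $d$ and $Q$ large in this order makes each bound at most $|\kappa|/4$. This proves (i).

{\it Step 4: the spectrum.} The function $1-\frac12(\lambda^{-d}+\lambda^{-d-1})$ has only one zero in $|\lambda|\ge1$, a simple one at $1$. Fix $q_0<1$, depending on $d$, such that this remains true in $|\lambda|\ge q_0$ and $q_0^{-d-1}\le2$.

Let $J:=T'(\Gamma(\theta))$, and consider the equation $(\lambda-J)x=r$ for $r\in\ell_1$ and $|\lambda|\ge q_0$. Write $\dot o$, $\dot u$ and $\dot v$ for the increments of the outputs, the inputs and $v$ caused by an increment $x$ of the state. Reading the equation along a unit of length $j$, from its first neuron to its last, expresses its part of $x$ through $\dot u$ and $r$, and gives
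$$
\dot o=\lambda^{-j}\tau\,\dot u+\cdots .
$$
Here $\tau$ is the derivative of $S_j$ or $\sigma$ at the steady input. The dots denote a bounded linear function of $r$ which is holomorphic in $\lambda$. Substitution into \eqref{v} and \eqref{u} yields an equivalent system for $\dot v$ and the $\dot u_\iota$.

For tail units $|\tau|\le\max\{2,L\}$ when $N$ and $d$ are large, by \eqref{tiny} and Lemma \ref{poincare}. In view of \eqref{A}, a Neumann series solves the tail equations in $\ell_1$, and the dependence of the solution on $\dot v$ is bounded independently of $Q$. Since $|B|_\Sigma=O(e^{-Q})$, we are left with a $2\times2$ system $M(\lambda)\dot v=\cdots$, where $M$ is holomorphic in $1/\lambda$ and
$$
M(\lambda)\longrightarrow I-\tfrac12(\lambda^{-d}+\lambda^{-d-1})\Pi_\theta\qquad\mbox{as }Q\to\infty,
$$
uniformly for $|\lambda|\ge q_0$ and $\theta\in\bR$. Here we used that the head contributes Riemann sums for the Jacobians of $G_d$ and $G_{d+1}$.

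By Rouch\'e's theorem, for large $Q$ the function $\det M$ has exactly one zero in $|\lambda|\ge q_0$, and it is simple. The resolvent of $J$ is therefore holomorphic in this region, except for at most a simple pole with a residue of rank one. Differentiating (ii) gives $J\Gamma'(\theta)=\Gamma'(\theta)$, so the pole is present and lies at $1$. This proves (iii).
\end{proof}

\section{Finite Sections of the Limiting Layer}

A layer of finite width contains only a section of $T$, and it causes a drift along the circle. In this section, we estimate this drift and prepare the neurons that will control it.

Let $J:=T'(\Gamma(0))$, and let $\Lambda$ be the real bounded functional on $\ell_1$ with $\Lambda J=\Lambda$ and $\Lambda\Gamma'(0)=1$. Its coefficients are absolutely summable, because $\Lambda=\Lambda J$ and $|J|_\Sigma<\infty$. By Theorem \ref{ring}(iii), the kernel of $\Lambda$ has an equivalent norm $|\cdot|$ in which $|J\nu|\le q|\nu|$ for some $q\in(0,1)$. We put
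$$
\eta:=(1-q)/8 .
$$
We reparametrize $\Gamma$ near $0$ so that $\Lambda(\Gamma(\xi)-\Gamma(0))=\xi$. A state $y$ near $\Gamma(0)$ then has the {\it coordinates}
$$
\xi:=\Lambda(y-\Gamma(0)),\qquad\nu:=y-\Gamma(\xi)\in\ker\Lambda .
$$
Let $P_m$ be the projection onto the first $m$ entries. The finite section with {\it push} $a\in\bR$ is
\begin{equation}\label{Phi}
\Phi_m(y,a):=P_m\,\sigma\bigl(\bW y+\bb+a\bW\Gamma'(0)\bigr).
\end{equation}
We write the coordinates of $\Phi_m(\Gamma(\xi)+\nu,a)$ as
$$
(\xi^+,\nu^+)=(\xi+a,\,J\nu)+R_m(\xi,\nu,a),
$$
and we measure pairs by the sum of the two norms. For two states with their pushes, $\Delta$ denotes the difference of corresponding quantities.

\begin{lemma}\label{normal}
There are $C\ge1$, $0<\delta\le\eta/(3C)$ and numbers $\eps_m\downarrow0$ such that, for all large $m$ and all arguments with $|\xi|,|\nu|,|a|\le\delta$,
\begin{align}
|R_m|&\le\eta(|\nu|+|a|)+\eps_m,\label{R1}\\
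|\Delta R_m|&\le\eta(|\Delta\nu|+|\Delta a|)+C(|\nu|+|a|+\eps_m)|\Delta\xi|.\label{R2}
\end{align}
In \eqref{R2}, the pair $(\nu,a)$ may be taken from either of the two states.
\end{lemma}
\begin{proof}
The map $T$ is holomorphic on a complex ball about $\Gamma(0)$ in $\ell_1$. Since $\sigma(0)=0$ and $|\bW|_\Sigma+|\bb|_\Sigma<\infty$, we have $P_mT\to T$ uniformly there. By the Cauchy estimates, $R_m$ converges in $C^2$ near the origin to the remainder $R_\infty$ defined without $P_m$. Now $R_\infty(\xi,0,0)=0$, and the derivative of $R_\infty$ vanishes at the origin. Let $C\ge1$ bound the second derivatives of $R_m$. For small $\delta$ and large $m$, the derivative of $R_m$ in $(\nu,a)$ has norm at most $\eta$. Both $R_m(\xi,0,0)$ and $\partial_\xi R_m(\xi,0,0)$ tend to zero uniformly. The mean value inequality gives the two estimates.
\end{proof}

From now on, $m$ is always so large that Lemma \ref{normal} applies and $\eps_m\le\delta$.

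\begin{lemma}\label{rules}
Suppose that all coordinates and pushes are bounded by $\delta$, and let $0<h\le\eta$.

(a) We have $|\nu^+|\le(1-7\eta)|\nu|+\eta|a|+\eps_m$.

(b) If $a=h(\tau'-\xi)$, then for every $\tau\in\bR$,
$$
|\xi^+-\tau|+|\nu^+|\le(1-h/2)(|\xi-\tau|+|\nu|)+2h|\tau'-\tau|+\eps_m .
$$

(c) If $\Delta\xi>0$, $|\Delta\nu|\le\Delta\xi/2$ and $|\Delta a|\le2\eta\Delta\xi$, then $\frac12\le\Delta\xi^+/\Delta\xi\le\frac32$ and $|\Delta\nu^+|\le\Delta\xi^+/2$.

(d) If in (c) we also have $\Delta a=h\Delta\xi$, and $C(|\nu|+|a|+\eps_m)\le h/2$ for one of the two states, then
$$
\Delta\xi^+-|\Delta\nu^+|\ge(1+h/4)(\Delta\xi-|\Delta\nu|).
$$
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from \eqref{R1} and $q+\eta=1-7\eta$. In (b) we also use $|\xi+a-\tau|\le(1-h)|\xi-\tau|+h|\tau'-\tau|$ and $|a|\le h(|\xi-\tau|+|\tau'-\tau|)$.

In (c), estimate \eqref{R2} gives $|\Delta R_m|\le2\eta\Delta\xi$. Hence $|\Delta\xi^+-\Delta\xi|\le4\eta\Delta\xi$ and
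$$
|\Delta\nu^+|\le(q/2+2\eta)\Delta\xi=\tfrac12(1-4\eta)\Delta\xi .
$$
In (d), estimate \eqref{R2} shows that the left-hand side is at least $\Delta\xi-(q+\eta)|\Delta\nu|+(\frac12-\eta)h\Delta\xi$.
\end{proof}

The pushes will be produced by {\it shallow networks} $p(X)=\alpha_0+\sum_j\alpha_j\sigma(w_j\cdot X+\beta_j)$. We call $\sum_j(\|w_j\|_1+|\beta_j|)$ the {\it inner size} and $\sum_j|\alpha_j|$, with $\alpha_0$ included, the {\it outer size}. The first part of the next lemma is standard; see \cite{Pinkus}.

\begin{lemma}\label{aux}
(i) On a compact box, every polynomial is a $C^1$ limit of shallow networks whose inner sizes tend to zero.

(ii) Given a compact interval $I$, $k\in\bN$ and $r,\gamma>0$, there are $K\ge1$ and a finite set of neurons of inner size at most $\gamma$ with the following property. Let $X_0,\dots,X_k\in I$ be distinct, with mutual distances at least $r$ except possibly for $X_0,X_1$. For any data $a_0,\dots,a_k$, there is a shallow network $p$ on these neurons with $p(X_j)=a_j$ for all $j$, whose outer size and $C^1(I)$ norm are at most $K\|a\|$, where
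$$
\|a\|:=\max\Bigl\{\max_j|a_j|,\ \frac{|a_1-a_0|}{|X_1-X_0|}\Bigr\}.
$$
\end{lemma}
\begin{proof}
Choose $\beta$ arbitrarily close to $0$ at which no derivative of $\sigma$ vanishes. The $j$-th difference quotients of $h\mapsto\sigma(\beta+hw\cdot X)$ at $0$ converge in $C^1$ to $\sigma^{(j)}(\beta)(w\cdot X)^j$. These powers span the polynomials, and the number of neurons used depends on neither $\beta$ nor the step. This gives (i).

For (ii), start from the affine interpolant at $X_0,X_1$ and add the other nodes one at a time by Newton's formula. This gives a polynomial interpolant of degree at most $k$ whose coefficients have absolute sum at most $K'\|a\|$, with $K'$ depending only on $I$, $k$ and $r$. By (i), we may replace the monomials with fixed shallow networks of total inner size at most $\gamma$ that are within $1/(2K')$ of them in $C^1(I)$. The remaining data have norm at most $\|a\|/2$. We repeat the procedure and sum the geometric series.
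\end{proof}

\section{Uniform Limits of Deep Neural Networks with Growing Widths}

In this section, we prove the main theorem. We first store a real number and then compute a function of the stored numbers.

When the widths grow slowly, the errors $\eps_m$ are not summable over the layers, and the drift may bring different inputs extremely close together. It cannot change their order, however. It therefore suffices to hold finitely many marked inputs in place and to recover one more from time to time. We put $\rho:=\delta/20$ and $I:=[-2\rho,2\rho]$.

\begin{lemma}\label{store}
There is $l_*$ with the following property. If $l_n\ge l_*$ and $l_n\to\infty$, then there are shallow networks $p_n$ of one variable, with at most $l_n$ neurons and with inner and outer sizes tending to zero, such that the states
$$
y_1(x):=\Phi_{l_1}(\Gamma(0),\rho x),\qquad y_{n+1}(x):=\Phi_{l_{n+1}}\bigl(y_n(x),\,p_n(\xi_{n-1}(x))\bigr)
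$$
converge to $\Gamma(\rho x)$ in $\ell_1$, uniformly for $x\in[-1,1]$. Here $(\xi_n,\nu_n)$ are the coordinates of $y_n$, $\xi_0(x):=\rho x$, and all $\xi_n(x)$ lie in $I$.
\end{lemma}
\begin{proof}
Let $x_0:=-1$, $x_1:=1$, $x_2,x_3,\dots$ be distinct and dense in $[-1,1]$. We call them markers, and we put
$$
r_k:=\frac\rho{10}\min_{i<j\le k+1}|x_i-x_j|,\qquad V_n(x):=|\xi_n(x)-\rho x|+|\nu_n(x)| .
$$
For $k\ge1$, take the neurons and the constant $K_k$ of Lemma \ref{aux}(ii) for $I$, $k$, $r=r_{k-1}$ and $\gamma=1/k$. Set
$$
h_k:=\frac{\min\{\eta,r_k\}}{2K_k},\qquad e_k:=\min\Bigl\{\frac{h_kr_k}8,\ \frac{h_k^2}{20C}\Bigr\}.
$$
We divide the layers into consecutive phases. Phase $k$ may begin only when, from that layer on, $l_n$ is at least the number of these neurons and $\eps_{l_n}\le e_k$. We choose $l_*$ so that phase $1$ may begin at $n=1$.

In phase $k$ we abbreviate $h:=h_k$ and $r:=r_{k-1}$. At each layer we shall prescribe the pushes $a_n(x_j)$, $0\le j\le k$. They will be data of norm at most $2h$ at the nodes $\xi_{n-1}(x_j)$, and the nodes, suitably ordered, will satisfy the hypothesis of Lemma \ref{aux}(ii). We let $p_n$ be the interpolant. Its outer size and $C^1(I)$ norm are then at most $\min\{\eta,r_k\}$.

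The markers $x_j$ with $j\le\max\{1,k-1\}$ are called settled. They receive the pushes
$$
a_n(x_j):=h(\rho x_j-\xi_n(x_j)).
$$
We maintain two properties throughout phase $k$.
\begin{itemize}
\item[(P1)] $\xi_n$ is strictly increasing, and for any two inputs $|\Delta\nu_n|\le|\Delta\xi_n|/2$ and $\frac12\le\Delta\xi_n/\Delta\xi_{n-1}\le\frac32$.
\item[(P2)] $|\nu_n(x)|\le r$ for all $x$, and $V_n\le r$ at the settled markers.
\end{itemize}
They hold for $n=1$ by Lemma \ref{normal}, since $\eta\le1/8$ and $r_0=\rho/5$. They imply that $\xi_n(x)\in I$, because $\pm1$ are settled, so Lemma \ref{rules} applies. Part (c) propagates (P1), as $|\Delta a_n|\le\eta|\Delta\xi_{n-1}|\le2\eta|\Delta\xi_n|$. Parts (a) and (b) propagate (P2).

The settled markers have positions $\xi_n$ at least $8r$ apart and pushes of modulus at most $hr$. By (P1), a gap of at least $3r$ at layer $n$ was at least $2r$ at layer $n-1$. This verifies the requirements on the data in phase $1$. For $k\ge2$ it remains to treat $x_k$. It lies between two neighboring settled markers, whose positions are at least $18r$ apart.

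{\it Separation.} Suppose that at the start of the phase $\xi_n(x_k)$ is at distance less than $6r$ from the position of a neighbor $x'$. As long as this remains so, we set
$$
a_n(x_k):=a_n(x')+h\bigl(\xi_n(x_k)-\xi_n(x')\bigr).
$$
Then $|a_n(x_k)|\le7hr$, the difference quotient of the data at this pair is at most $3h/2$ by (P1), and all other gaps are at least $8r$. The requirements on the data are thus met.

This stage ends after finitely many layers. Otherwise Lemma \ref{rules}(b) would give $\limsup V_n(x')\le2e_k/h$, and hence
$$
\limsup_{n\to\infty}C\bigl(|\nu_n(x')|+|a_n(x')|+e_k\bigr)\le5Ce_k/h\le h/4 .
$$
By Lemma \ref{rules}(d), the positive number $|\Delta\xi_n|-|\Delta\nu_n|$ for the pair $x_k,x'$ would then tend to infinity, which is impossible. At the end of the stage the gap lies in $[6r,9r]$, so $\xi_n(x_k)$ is at least $6r$ from both neighbors.

{\it Transport.} Once $\xi_n(x_k)$ is at least $6r$ from both neighbors, we let a target $\tau_n$ start at $\xi_n(x_k)$, move monotonically to $\rho x_k$ in steps of at most $hr/4$, and stay there. We set $a_n(x_k):=h(\tau_n-\xi_n(x_k))$. The bound $|\xi_n(x_k)-\tau_n|+|\nu_n(x_k)|\le r$ holds initially by (P2). It persists by Lemma \ref{rules}(b), since $(1-h/2)r+e_k+hr/4\le r$. The target stays at least $5r$ from $\rho x_j$ for every settled $x_j$. Hence all gaps are at least $3r$ and all prescribed pushes are at most $hr$ in modulus, as required.

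If we continue indefinitely, parts (a) and (b) of Lemma \ref{rules} give
$$
\limsup_{n\to\infty}\sup_x|\nu_n(x)|\le2r_k/7,\qquad\limsup_{n\to\infty}V_n(x_j)\le r_k/4\quad(j\le k).
$$
Since $l_n\to\infty$, we eventually reach a layer at which phase $k+1$ may begin and its property (P2) holds. We begin it there.

Finally, in phase $k$ the monotonicity of $\xi_n$ and (P2) show that $V_n(x)$ is at most $2r_{k-1}$ plus $\rho$ times the largest gap between consecutive settled markers. This bound tends to zero as $k\to\infty$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\sigma\in\cM$, $\omega>1$ and $s,t\in\bN$. There are $m_*\in\bN$, an infinite matrix $\bW^*$ and a sequence $\bb^*$, with $|\bW^*|_\Sigma+|\bb^*|_\Sigma<\infty$, that have the following property. Let $m_n\ge m_*$ be any widths with $m_n\to\infty$, let $\DD\subset\bR^s$ be compact, and let $f:\DD\to\bR^t$ be continuous. Then there is a deep neural network \eqref{DNN} with these widths such that

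(i) $|\bW_n-\bW^*|_\Sigma+|\bb_n-\bb^*|_\Sigma\to0$, and $L\|\bW_n\|_p\to\omega$ for all $1\le p\le\infty$;

(ii) $\cN_n$ converges uniformly on $\DD$ to a function $\cN$, in $\ell_p$ for every admissible $p$;

(iii) $f=\bW_o\cN+\bb_o$ on $\DD$, for an affine output layer which reads $t$ of the first $m_*$ neurons.
\end{theorem}
\begin{proof}
By section 2 we may assume that $\sigma(0)=0$, and it suffices to prove (ii) in $\ell_1$. By rescaling $\bW_1$ we may assume that $\DD\subset[-1,1]^s$. Let $\bW^*$ and $\bb^*$ consist of $s+t$ independent copies of $\bW$ and $\bb$ from Theorem \ref{ring}, with their indices interleaved. Then $L\|\bW^*\|_p=\omega$.

Put $l_n:=\lfloor m_n/(2s+2t)\rfloor$. Layer $n$ contains the first $l_n$ neurons of each copy, followed by at most $l_n$ auxiliary neurons for each copy. Any remaining neurons have zero weights and biases. Fix an index $i_0$ with $\Gamma'_{i_0}(0)\ne0$. We choose $m_*$ so that $l_n\ge\max\{l_*,i_0\}$ and $\eps_{l_n}\le\rho\eta$ for all $n$.

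The first $s$ copies store the components of $\bx$ by Lemma \ref{store}. Let $X_n(\bx)\in I^s$ be the vector of their coordinates $\xi_n$. Then $X_n(\bx)\to\rho\bx$ uniformly. The vector $X_{n-1}$ is an affine function of layer $n-1$. Thus the auxiliary neurons in layer $n$ can evaluate the neurons of $p_n$, and by \eqref{Phi} the push enters layer $n+1$ affinely.

Each of the other $t$ copies computes one component $f_j$ of $f$. Since $\Gamma_{i_0}$ is invertible near $0$, the Tietze theorem provides $c>0$ and a continuous $g:I^s\to[-\rho,\rho]$ with
\begin{equation}\label{read}
\Gamma_{i_0}(g(\rho\bx))=\Gamma_{i_0}(0)+cf_j(\bx),\qquad\bx\in\DD .
\end{equation}
Put $g_1:=0$ and $\bar h_1:=\eta$. For $k\ge2$, the Weierstrass theorem and Lemma \ref{aux}(i) give a shallow network $g_k$ of inner size at most $1/k$ with $|g_k-g|\le\rho/k$ on $I^s$. Choose $0<\bar h_k\le\eta/k$ so that $\bar h_kg_k$ has outer size at most $1/k$. Let $k(n)$ increase from $1$ to infinity so slowly that $g_{k(n)}$ has at most $l_n$ neurons and
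$$
\eps_{l_{n+1}}\le\rho\,\bar h_{k(n)}/k(n),\qquad\sum_n\bar h_{k(n)}=\infty .
$$
The state of this copy, whose coordinates we again call $(\xi_n,\nu_n)$, is given by
$$
y_1:=\Phi_{l_1}(\Gamma(0),0),\qquad y_{n+1}:=\Phi_{l_{n+1}}\bigl(y_n,\ \bar h_{k(n)}(g_{k(n)}(X_{n-1})-\xi_n)\bigr).
$$
It is realized by the layers in the same way, since $\xi_n$ is affine in $y_n$. For $V_n:=|\xi_n-g(\rho\bx)|+|\nu_n|$, Lemma \ref{rules}(b) gives
$$
V_{n+1}\le\Bigl(1-\frac{\bar h_{k(n)}}2\Bigr)V_n+\frac{\bar h_{k(n)}}2\Bigl[4|g_{k(n)}(X_{n-1})-g(\rho\bx)|+\frac{2\rho}{k(n)}\Bigr].
$$
The bracket is at most $14\rho$, and $V_1\le2\rho$. By induction $V_n\le14\rho$, so all coordinates and pushes remain bounded by $\delta$. The bracket tends to zero uniformly and $\sum_n\bar h_{k(n)}=\infty$. Hence $V_n\to0$ uniformly, that is, $y_n\to\Gamma(g(\rho\bx))$ uniformly in $\ell_1$.

The inner sizes tend to zero, so the auxiliary neurons tend to zero uniformly in $\ell_1$. This proves (ii), and \eqref{read} proves (iii).

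For $n\ge2$, the difference between $(\bW_n,\bb_n)$ and $(\bW^*,\bb^*)$ has three parts. The first consists of the discarded entries of $\bW^*$ and $\bb^*$, and it tends to zero in $|\cdot|_\Sigma$ because $l_n\to\infty$. The second consists of the incoming parameters of the auxiliary neurons. Since $|\Lambda|_\Sigma<\infty$, it is bounded by a constant times the inner sizes. The third comes from the pushes. Since also $|\bW\Gamma'(0)|_\Sigma<\infty$, it is bounded by a constant times the sum of the numbers $\bar h_{k(n-1)}$ and the outer sizes of $p_{n-1}$ and of the networks $\bar h_{k(n-1)}g_{k(n-1)}$. All these quantities tend to zero, which proves (i).
\end{proof}

Together with Proposition \ref{sub}, the theorem shows that $\omega=1$ is the exact threshold for every $\sigma\in\cM$. For the two classical activation functions, the condition on the widths is exact as well.

\begin{corollary}\label{iff}
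Let $\sigma$ be the sigmoid or the hyperbolic tangent, let $p$ be admissible, and let $\DD=[0,1]^s$. Fix $\omega\ge0$ and widths $m_n$, with $m_n\ge m_*$ if $\omega>1$. Consider the uniformly convergent networks with these widths whose parameters converge in $\ell_p$ and satisfy $L\|\bW_n\|_p\to\omega$. The following are equivalent.

(i) One of them has a non-constant limit.

(ii) Every continuous $f:\DD\to\bR^t$ is an affine function of the limit of one of them.

(iii) $\omega>1$ and $m_n\to\infty$.
\end{corollary}
\begin{proof}
Theorem \ref{main} shows that (iii) implies (ii), which clearly implies (i). A uniform limit is continuous, so it is constant on $\DD$ if it takes finitely many values. Hence (i) implies (iii) by Propositions \ref{sub} and \ref{bounded}.
\end{proof}

We close with the limitations of these results. The construction tunes the weights exactly, and it gives neither a practical value of $m_*$ nor a rate of convergence. The necessity of growing widths is not claimed for all of $\cM$. For GELU and SiLU, the identity $\sigma(u)-\sigma(-u)=u$ lets two neurons hold a value with $\omega=2L$. Finally, Lemma \ref{many} uses a pole or entire growth. We do not know whether Theorem \ref{main} holds for activation functions with logarithmic branch points, such as the arctangent.

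\end{document}
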